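\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{On a variational problem for convex sets on the sphere
containing their dual: an elementary solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{small}{\bf Abstract.}
Let $S$ be a closed convex subset of a hemisphere of $S^{n-1}$ with
$S^*\subseteq S$, and let $u\in S^*$. Longinetti, Manselli and Venturi
showed that $\frac{2}{\omega_n}\int_S\ps{\theta}{u}\,d\sigma(\theta)$
has a positive minimum, reached with $S$ self dual and $u\in\partial S$.
For $n=3$ they showed that the minimum is $1/8$ and that it is reached
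only by an orthant with a vertex at $u$; their argument depends on the
spherical Blaschke--Lebesgue theorem. Both results are proved here from
the basic properties of convex cones alone. For $n=3$ the bound and its
equality case come from one scalar product, which compares the arcs cut
by $S$ on two perpendicular meridians issuing from $u$.
\end{small}

\section{Introduction}

Let $\gamma$ be a rectifiable curve in $\R^n$, $n\ge2$, whose arc length
representation $x(s)$ satisfies, for almost every $s$,
$$
\ps{x'(s)}{x(s)-x(t)}\ge0,\qquad 0\le t\le s.
$$
Such curves arise in the steepest descent of quasi convex functions.
Manselli and Pucci \cite{MP} bounded their length by a multiple of the
mean width of their convex hull. The rate at which this mean width grows
along $\gamma$ leads to the following problem.

Let $\mathcal C$ denote the class of the sectors $S$ (closed convex
subsets of a hemisphere of $S^{n-1}$) whose dual $S^*$ lies in $S$.
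Let $\sigma$ be the spherical Lebesgue measure,
$\omega_n=\sigma(S^{n-1})$, and
\begin{equation}\label{I}
\Phi(S,u)=\frac{2}{\omega_n}\int_S\ps{\theta}{u}\,d\sigma(\theta),
\qquad
\mathcal I=\inf\{\Phi(S,u):\ S\in\mathcal C,\ u\in S^*\}.
\end{equation}
For almost every $s$, the derivative of the mean width of the convex hull
of $x([0,s])$ is one of the numbers $\Phi(S,u)$ competing in \eqref{I},
so it is at least $\mathcal I$; see \cite{LMV1}, \cite{LMV2}.

Problem \eqref{I} was studied by Longinetti, Manselli and Venturi
\cite[Theorems 3.1, 4.1, 4.2]{LMV2}. They proved that $\mathcal I$ is
positive and is attained with $S=S^*$, $u\in\partial S$. For $n=3$ they
proved that
$$
\mathcal I=1/8
$$
and that the minimizing couples are exactly the orthants (spherical
Reuleaux triangles of width $\pi/2$) together with one of their vertices.
The present note gives a simpler proof of these results.

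In \cite{LMV2} the problem is first reduced to self dual sectors by a
theorem of Barker and Foran \cite{BF}. For $n=3$ a suitable orthant is
then selected by a continuity argument, and a rearrangement turns the
comparison of the integrals into a comparison of areas. This is settled
by Leichtweiss' Blaschke--Lebesgue theorem on $S^2$ \cite{L}, with its
equality case. More elementary proofs of the area inequality were later
found by Bezdek \cite{B} and, for widths less than $\pi/2$, by
B\"or\"oczky and Sagmeister \cite{BS}; both go through inradius estimates
and dissections. No proof of the value $1/8$ avoiding the area inequality
seems to have appeared.

In \S\ref{pre} the few facts on sectors that are needed are listed.

In \S\ref{general} the result for arbitrary $n$ is proved. The use of
compactness and of the linearity of $\Phi$ in $u$ is taken from
\cite{LMV2}. The theorem of \cite{BF} is replaced by a single step of the
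classical completion procedure (compare \cite[Proposition 2.15]{B}): one
point is added to $S^*$.

The main simplification is in \S\ref{three}, where $n=3$. One may assume
that $S$ contains a point $v$ orthogonal to $u$. Let $a,b$ be the lengths
of the arcs cut by $S$ on two perpendicular meridians issuing from $u$,
with $v$ between them. It is shown that
$$
\sin^2a+\sin^2b\ge1 .
$$
The sharp bound is the integral of this inequality. Neither an area
theorem nor the reduction to self dual sectors is used.

The argument has an antecedent in Schramm's work on illumination
\cite{Schr}; a spherical version is due to Hall, Prymak and Sujsuntinukul
\cite[Proposition 5.3]{HPS}. There, two points symmetric about the center
of a small ball cannot both lie outside a certain convex set, since a
diameter bound would be violated. Here points are paired across a right
angle at $u$, and this pairing gives the exact constant. The value of
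$\mathcal I$ for $n>3$ is not determined in this note.

\section{Preliminaries and definitions}\label{pre}

A {\em sector} is a nonempty set $S=C\cap S^{n-1}$, where $C$ is a closed
convex cone contained in a half space of $\R^n$. Interior and boundary are
taken relative to $S^{n-1}$. The {\em dual} of a nonempty set
$E\subseteq S^{n-1}$ is
$$
E^*=\{y\in S^{n-1}:\ \ps{y}{x}\ge0\ \text{ for all }x\in E\};
$$
it is a sector unless it is empty. A sector is {\em self dual} if $S=S^*$.
An {\em orthant} is the sector generated by an orthonormal basis, whose
elements are its {\em vertices}; orthants are self dual. A couple $(S,u)$
is {\em admissible} if $S\in\mathcal C$ and $u\in S^*$. In that case
$u\in S$ and $\ps{\theta}{u}\ge0$ on $S$.

Three elementary facts will be used.
\begin{itemize}
\item[(a)] If $S$ is a sector and $x\in S^{n-1}\setminus S$, there is
$p\in S^*$ with $\ps{p}{x}<0$. In other words, $S^{**}=S$.
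\item[(b)] The boundary of a sector has measure zero. A sector which
spans $\R^n$ is the closure of its interior.
\item[(c)] If $E$ is compact, then
$\inte E^*=\{y\in S^{n-1}:\ \ps{y}{x}>0\text{ for all }x\in E\}$.
\end{itemize}
Fact (a) is the separation theorem for cones, and (b) follows from the
same properties of convex sets in $\R^n$; see \cite{Schn}. In (c) the set
on the right is open by compactness. On the other hand, if $\ps{y}{x}=0$
for some $x\in E$, then $y\cos t-x\sin t\notin E^*$ for small $t>0$.

\begin{proposition}\label{strict}
Let $(S,u)$ be admissible. Then $\Phi(S,u)>0$, and
$\Phi(S',u)<\Phi(S,u)$ for every sector $S'\subsetneq S$.
\end{proposition}

\begin{proof}
A unit vector orthogonal to $S$ would belong to $S^*\subseteq S$, and
would be orthogonal to itself. Hence $S$ spans $\R^n$. By (b), the open
sets $\inte S$ and $(\inte S)\setminus S'$ are nonempty. Since
$\ps{\theta}{u}>0$ almost everywhere in $S$, both claims follow.
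\end{proof}

\section{The variational problem in any dimension}\label{general}

Let us first keep the sector fixed.

\begin{proposition}\label{boundary}
Let $S\in\mathcal C$ and let $u$ minimize $\Phi(S,\cdot)$ on the compact
set $S^*$. Then $u\in\partial S^*$, and there is $v\in S$ with
$\ps{u}{v}=0$.
\end{proposition}

\begin{proof}
Suppose $u\in\inte S^*$ and let $e$ be a unit vector orthogonal to $u$.
For small $t>0$ both points $u_\pm=u\cos t\pm e\sin t$ lie in $S^*$, and
$$
\Phi(S,u_+)+\Phi(S,u_-)=2\cos t\;\Phi(S,u)<2\,\Phi(S,u),
$$
a contradiction. So $u\in\partial S^*$, and (c) provides $v$.
\end{proof}

The rest of this section is not needed in \S\ref{three}.

\begin{theorem}\label{anyn}
For every $n\ge2$ the infimum $\mathcal I$ is attained and is positive.
Every minimizing couple $(S,u)$ satisfies $S=S^*$ and $u\in\partial S$.
\end{theorem}

\begin{proof}
Let us call $E\subseteq S^{n-1}$ {\em acute} if $\ps{x}{y}\ge0$ for all
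$x,y\in E$. If $S\in\mathcal C$, then $S^*$ is acute. Conversely, if $E$
is acute and $u\in E$, then $(E^*,u)$ is admissible, because
$E\subseteq E^*$ gives $E\subseteq E^{**}\subseteq E^*$.

Let $(S_k,u_k)$ be a minimizing sequence. Along a subsequence, $S_k^*$
converges in the Hausdorff metric to a compact acute set $E$, and
$u_k\to u\in E$. If $\theta\in\inte E^*$, then $\ps{\theta}{\cdot}$ has a
positive minimum on $E$ by (c), so $\theta\in S_k^{**}=S_k$ for large $k$.
By (b) and Fatou's lemma,
$$
\Phi(E^*,u)\le\liminf_{k\to\infty}\Phi(S_k,u_k)=\mathcal I .
$$
Thus $\mathcal I$ is attained, and it is positive by
Proposition \ref{strict}.

Now let $(S,u)$ be any minimizing couple and let $p\in S$. The set
$F=S^*\cup\{p\}$ is acute, so $(F^*,u)$ is admissible, and
$F^*\subseteq S^{**}=S$. Minimality and Proposition \ref{strict} force
$F^*=S$, whence $p\in S^*$. Therefore $S=S^*$, and $u\in\partial S$ by
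Proposition \ref{boundary}.
\end{proof}

\begin{rem}\label{width}
If $S=S^*$, then (c) shows that the greatest spherical distance from any
point of $\partial S$ to the points of $S$ is $\pi/2$. So the minimizing
sectors have constant width $\pi/2$. The converse, that constant width
$\pi/2$ implies self duality, is also known (see \cite{HN}).
\end{rem}

\section{The minimum of $\Phi$ in dimension three}\label{three}

Let $n=3$. Let $(S,u)$ be admissible and assume that some $v\in S$ is
orthogonal to $u$. Choose coordinates so that $u=(1,0,0)$, $v=(0,1,0)$,
and put
$$
e(\varphi)=(0,\cos\varphi,\sin\varphi).
$$
The sector $S$ contains $u$ and lies in the hemisphere centered at $u$.
Being closed and convex, it has the form
$$
S=\{u\cos r+e(\varphi)\sin r:\ |\varphi|\le\pi,\ 0\le r\le\rho(\varphi)\},
$$
where $\rho$ is upper semicontinuous with values in $[0,\pi/2]$. Notice
that $\rho(\varphi)=\pi/2$ means $e(\varphi)\in S$. In these polar
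coordinates
\begin{equation}\label{polar}
\int_S\ps{\theta}{u}\,d\sigma(\theta)
=\int_{-\pi}^{\pi}\int_0^{\rho(\varphi)}\cos r\,\sin r\,dr\,d\varphi
=\frac12\int_{-\pi}^{\pi}\sin^2\rho(\varphi)\,d\varphi .
\end{equation}
For an orthant with vertex $u$, the function $\rho$ equals $\pi/2$ on a
quarter of the circle and vanishes elsewhere, so the integral is $\pi/4$.

\begin{proposition}\label{key}
Let $0<\varphi<\pi/2$, $a=\rho(\varphi)$ and $b=\rho(\varphi-\pi/2)$. Then
\begin{equation}\label{pair}
\sin^2a+\sin^2b\ge1,
\end{equation}
and the inequality is strict if both $a$ and $b$ are less than $\pi/2$.
\end{proposition}

\begin{proof}
If $a$ or $b$ equals $\pi/2$ there is nothing to prove, so let
$a,b<\pi/2$. Put $e=e(\varphi)$ and $f=e(\varphi-\pi/2)$. Then $u,e,f$ is
an orthonormal basis, and
$$
v=e\cos\varphi+f\sin\varphi .
$$
Let $s>\tan a$ and $t>\tan b$. The rays through $u+se$ and $u+tf$ miss
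$S$. By (a) there are $p,q\in S^*$ with
$$
\ps{p}{u+se}<0,\qquad \ps{q}{u+tf}<0 .
$$
Since $u\in S$, the products $\ps{p}{u}$ and $\ps{q}{u}$ are nonnegative,
so $\ps{p}{e}$ and $\ps{q}{f}$ are negative. After multiplying $p$ and $q$
by positive numbers, we can write
$$
p=p_0u-e+p_2f,\qquad q=q_0u+q_1e-f,\qquad 0\le p_0<s,\quad 0\le q_0<t .
$$
Since $v\in S$, we have $\ps{p}{v}\ge0$ and $\ps{q}{v}\ge0$, that is,
$$
p_2\ge\cot\varphi,\qquad q_1\ge\tan\varphi .
$$
Finally $S^*\subseteq S$ gives
$$
0\le\ps{p}{q}=p_0q_0-q_1-p_2<st-\tan\varphi-\cot\varphi\le st-2 .
$$
Letting $s\searrow\tan a$ and $t\searrow\tan b$, we get
$\tan a\,\tan b\ge2>1$. Hence $a+b>\pi/2$, so $\sin b>\cos a$, and
\eqref{pair} holds strictly.
\end{proof}

\begin{theorem}\label{orthant}
Let $n=3$, let $(S,u)$ be admissible, and let $S$ contain a point
orthogonal to $u$. Then
$$
\int_S\ps{\theta}{u}\,d\sigma(\theta)\ge\frac{\pi}{4},
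$$
with equality exactly when $S$ is an orthant with vertex $u$.
\end{theorem}

\begin{proof}
Discarding the range $|\varphi|>\pi/2$ in \eqref{polar} and using
\eqref{pair},
$$
\int_S\ps{\theta}{u}\,d\sigma(\theta)\ \ge\
\frac12\int_0^{\pi/2}
\Big(\sin^2\rho(\varphi)+\sin^2\rho(\varphi-\pi/2)\Big)\,d\varphi
\ \ge\ \frac{\pi}{4}.
$$
It was seen above that an orthant with vertex $u$ gives equality.

Conversely, suppose that equality holds. By the strict case of
Proposition \ref{key}, for almost every $\varphi\in(0,\pi/2)$ at least one
of $e(\varphi)$, $e(\varphi-\pi/2)$ belongs to $S$. So the closed set
$$
A=\{\varphi\in[-\pi/2,\pi/2]:\ e(\varphi)\in S\}
$$
has measure at least $\pi/2$. It is an interval, because $S$ is convex and
contains $v=e(0)$. Thus $S$ contains two vectors $e(\alpha)$,
$e(\alpha+\pi/2)$, and hence the orthant $\mathcal O$ generated by them
and by $u$. As $\Phi(\mathcal O,u)=\Phi(S,u)$, Proposition \ref{strict}
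gives $S=\mathcal O$.
\end{proof}

By Remark \ref{width}, the hypotheses of this theorem hold when $S$ has
constant width $\pi/2$ and $u\in\partial S$, which is the case treated in
\cite[Theorem 4.1]{LMV2}. The solution of \eqref{I} for $n=3$ now follows.

\begin{theorem}\label{main}
Let $n=3$. For every $S\in\mathcal C$ and every $u\in S^*$,
$$
\Phi(S,u)\ge\frac18,
$$
with equality exactly when $S$ is an orthant and $u$ is one of its
vertices.
\end{theorem}

\begin{proof}
Let $u'$ minimize $\Phi(S,\cdot)$ on $S^*$. By Proposition \ref{boundary},
Theorem \ref{orthant} applies to $(S,u')$. Since $\omega_3=4\pi$,
$$
\Phi(S,u)\ge\Phi(S,u')\ge\frac{2}{4\pi}\cdot\frac{\pi}{4}=\frac18 .
$$
If $\Phi(S,u)=1/8$, then we may take $u'=u$, and Theorem \ref{orthant}
shows that $S$ is an orthant with vertex $u$. Conversely, every such
couple is admissible and gives the value $1/8$.
\end{proof}

\end{document}
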